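# LATENCIES ADD IN QUADRATURE: THE TIME COMPLEXITY OF ASYNCHRONOUS NONCONVEX OPTIMIZATION ON BALANCED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how long a network of cores needs to find an $\epsilon$-stationary point of a smooth (nonconvex) function plus a separable convex regularizer. Each core owns one block of variables, and links differ both in latency and in coupling strength. Cores access the objective through derivatives at points of their choice; local computation and bandwidth are free. Group the links by dyadic latency scale, and let $\lambda_s$ be the latency-weighted coupling per core at scale $s$. On networks where no core carries much more than its share of any scale, we prove that the optimal time is of order $(\sum_s\lambda_s^2)^{1/2}\Delta/\epsilon$, where $\Delta$ bounds the initial gap and $\epsilon$ the squared residual. The lower bound holds for randomized protocols, for small $\epsilon$, high dimension and large within-block curvature. It is attained by a Successive Convex Approximation (SCA) scheme in which cores transmit linear forecasts of their blocks. Standard asynchronous SCA, which reads stale values, needs time of order $(\sum_s\lambda_s)\Delta/\epsilon$ and is therefore not optimal. On arbitrary networks with $m$ latency scales, our upper and lower bounds differ by $O(\sqrt m)$.

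***Index Terms*—** Asynchronous algorithms; heterogeneous delays; lower complexity bounds; nonconvex optimization.

## 1. INTRODUCTION

This paper is concerned with the time that $N$ communicating cores need to solve

$$\min_{x\in\mathcal X_1\times\cdots\times\mathcal X_N}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i) \tag{1}$$

to approximate stationarity. Here $f$ is smooth and possibly nonconvex, the $g_i$ and $\mathcal X_i$ are convex, and core $i$ is in charge of block $x_i$.

Cannelli, Facchinei, Kungurtsev and Scutari [1, 2] introduced AsyFLEXA for Problem (1). Each core repeatedly minimizes a convex surrogate, built from whatever values of the other blocks it has. They proved an $O(1/\epsilon)$ iteration bound, identified block partitioning as the setting of greatest practical interest, and argued that realistic models must not treat all cores and delays alike. Their premise is that synchronization wastes part of the capacity of a parallel machine. Two questions remain: what is that capacity, and does an asynchronous method with stale reads use all of it?

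The available theory does not answer them. The analyses in [1–4] describe the delays through one global bound. Ubl and Hale [5] give a finer stepsize rule, based on the sum over links of coupling times delay, and prove asymptotic convergence. Lower bounds are known for serial nonconvex optimization [6], for communication rounds in convex problems with partitioned data [7] or features [8], and for nonconvex problems in which all nodes work on a common variable [9, 10]. The limits in [11] concern one specific algorithm. To our knowledge, none of these results determines how links of different latencies and strengths combine in Problem (1).

Two answers suggest themselves. The costs of different latency scales might add, as the stepsize rule of [5] indicates. Alternatively, only the most expensive scale might count, since all links work concurrently. On balanced networks, neither is correct. We prove that:

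i) an SCA scheme that replaces stale values with linear forecasts pays at most a root-sum-of-squares of these costs, when local computation is fast (Theorem 1);

ii) on balanced networks, no protocol with pointwise access to derivatives improves on this by more than a constant, in the worst case over high-dimensional instances with large within-block curvature (Theorem 2 and Corollary 3);

iii) AsyFLEXA with its usual surrogates pays the full sum, however its stepsizes in $(0,1]$ are chosen (Proposition 4).

For instance, on a ring of $N$ cores with inverse-square couplings, the coefficient of $\Delta/\epsilon$ is $\Omega(N)$ with global barriers and $\Omega(\log N)$ with stale reads, while the optimum is $\Theta(\sqrt{\log N})$.

Several ingredients come from earlier work. Delay compensation [12] and linear prediction of stale weights [13] are used in neural network training. Lemma 5 is an elementary form of a classical square-function inequality [14]. Hiding a chain of coordinates by a random rotation follows [6, 15], and our smooth gate is adapted from [16]. What is new is the use of the square function to make forecast errors at different latencies share one budget, together with a hard function showing that this saving cannot be improved.

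## 2. MODEL AND ALGORITHM

Norms are Euclidean or spectral, and $\nabla_i$ is the gradient in block $i$. Fix a nonzero, symmetric, entrywise nonnegative *coupling matrix* $L\in\mathbb R^{N\times N}$ with zero diagonal.

**Assumption A (On the problem).**

- **(A1)** $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex.
- **(A2)** $f$ is $C^1$ near $\mathcal X\triangleq\prod_i\mathcal X_i$. If $x,x'\in\mathcal X$ differ only in block $j$, then $\|\nabla_if(x)-\nabla_if(x')\|$ is at most $L_{ij}\|x_j-x_j'\|$ for $i\ne j$, and at most $\ell\|x_j-x_j'\|$ for $i=j$.
- **(A3)** The starting point $x^0\in\mathcal X$ satisfies $F(x^0)-\inf_{\mathcal X}F\le\Delta$.

With $N_{\mathcal X_i}$ denoting the normal cone, define

$$\operatorname{res}(x)^2\triangleq\sum_i\operatorname{dist}\big(0,\ \nabla_if(x)+\partial g_i(x_i)+N_{\mathcal X_i}(x_i)\big)^2 .$$

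We call $x\in\mathcal X$ an *$\epsilon$-solution* if $\operatorname{res}(x)^2\le\epsilon$. Since proximal maps are nonexpansive, $\operatorname{res}$ dominates the stationarity measure of [1]. The two coincide on smooth unconstrained problems, which are the only ones used in our lower bounds. All results therefore hold for both measures.

**Assumption B (On the surrogates).** For all $y\in\mathcal X$ and $w\in\mathcal X_i$:

- **(B1)** $\tilde f_i(\cdot\,;y)$ is convex and $C^1$ near $\mathcal X_i$;
- **(B2)** $\|\nabla\tilde f_i(w;y)-\nabla_if(w,y_{-i})\|\le\tilde\ell_i\|w-y_i\|$.

The linearization satisfies Assumption B with $\tilde\ell_i=\ell$. If $f$ is convex in block $i$, the exact restriction satisfies it with $\tilde\ell_i=0$.

**Assumption C (On the network).** A message between cores $i$ and $j$ takes at most time $\tau_{ij}$, and may take exactly that long. The matrix $\tau$ is a metric, and the time unit is chosen so that $\tau_{ij}\ge1$ for $i\neq j$.

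The triangle inequality just says that messages use the fastest route. We write $\tau_{\max}$ for the largest latency.

**Latency scales.** For $i\ne j$ let $s_{ij}\triangleq\lceil\log_2\tau_{ij}\rceil$ and $D_{ij}\triangleq2^{s_{ij}}$, so that $\tau_{ij}\le D_{ij}<2\tau_{ij}$. Let $M_s$ be the matrix with entries $L_{ij}D_{ij}$ where $s_{ij}=s$, and zeros elsewhere. Let $m$ be the number of nonzero matrices $M_s$. Our bounds involve

$$\underline\Lambda\triangleq\max_{\|v\|=1}\Big(\sum_s(v^TM_sv)^2\Big)^{1/2},\qquad \overline\Lambda\triangleq\max_{\|v\|=1}\Big(\sum_s\|M_sv\|^2\Big)^{1/2}.$$

Since $\max_s\|M_s\|\le\underline\Lambda$ and $\overline\Lambda^2\le\sum_s\|M_s\|^2$, we have

$$\underline\Lambda\le\overline\Lambda\le\sqrt m\,\underline\Lambda. \tag{2}$$

**Updates with forecasts.** In Algorithm 1, a core tells each neighbor where it expects its block to be when the message is used. We set $x_i^k=x_i^0$ for $k<0$, and $\Pi_{\mathcal X_i}$ is the projection onto $\mathcal X_i$.

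---

**Algorithm 1 (SCA with forecasts)**

**Initialization:** $x^0\in\mathcal X$, $\Lambda>0$, integers $q_i\ge1$.

Every core $i$ does the following, for $k=0,1,\dots$ on its own counter.

**(S.1)** For $j\ne i$, let $\tilde x_j$ be the forecast with label $k$ received from core $j$. If $k\le D_{ij}$ or $L_{ij}=0$, let $\tilde x_j=x_j^0$.

**(S.2)** Set $w^0=x_i^k$ and, for $\nu=0,\dots,q_i-1$, compute

$$w^{\nu+1}=\operatorname*{argmin}_{w\in\mathcal X_i}\ \tilde f_i\big(w;(w^\nu,\tilde x_{-i})\big)+g_i(w)+\tfrac92\Lambda q_i\|w-w^\nu\|^2 .$$

**(S.3)** Set $x_i^{k+1}=w^{q_i}$. Record $\hat x_i^k=w^{\nu+1}$ for a $\nu$ minimizing $\|w^{\nu+1}-w^\nu\|$.

**(S.4)** To each $j$ with $L_{ij}>0$, send the forecast $\Pi_{\mathcal X_i}\big(2x_i^{k+1}-x_i^{k+1-D_{ij}}\big)$ with label $k+1+D_{ij}$.

---

There are no locks or global barriers, and all subproblems are strongly convex. Unlike AsyFLEXA, the scheme reads each link at a fixed lag, so it needs the bounds $\tau_{ij}$. If each core $i$ can run one iteration, with its $q_i$ subproblems, per time unit, then iteration $k$ can be executed during $[k,k+1]$ without waiting.

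**General protocols.** For the lower bound we allow much more. All data except $f$ are public, and the cores share a random seed. At any time $t\ge0$, core $i$ may take one of the following actions:

- query any point $x\in\mathcal X$ and instantly receive $\nabla_if(x)$, together with all derivatives of $\nabla_if$ at $x$ that exist;
- send an arbitrary message, of unlimited length, to any core.

Actions and their times are measurable functions of the seed and of what the core has received. In a protocol of *duration* $T$, the last action of each core is to output its block at time $T$. A protocol has *budget* $Q$ if it never takes more than $Q$ actions in total.

This covers synchronous and asynchronous methods, momentum, relaying, and any surrogate or inner solver built from finitely many derivative evaluations. It does not cover an oracle for the global minimization of nonconvex block subproblems.

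### 2.1. Examples and special cases

**Equal latencies:** If $\tau_{ij}=1$ for all $i\ne j$, then $\underline\Lambda=\overline\Lambda=\|L\|$.

**Balanced networks:** Let $\lambda_s$ be the average row sum of $M_s$. We call $(L,\tau)$ *$\kappa$-balanced* if, for each $s$, no row sum of $M_s$ exceeds $\kappa\lambda_s$. Taking $v$ constant, and bounding $\|M_s\|$ by its largest row sum, gives

$$\Big(\sum_s\lambda_s^2\Big)^{1/2}\le\underline\Lambda\le\overline\Lambda\le\kappa\Big(\sum_s\lambda_s^2\Big)^{1/2}. \tag{3}$$

Tori, hypercubes and regular hierarchies of sockets, nodes and racks are 1-balanced whenever $L_{ij}$ is a function of $\tau_{ij}$.

**A ring with long-range coupling:** Place $N=2^m\ge4$ cores on a cycle, let $\tau$ be the cycle distance, and let $L_{ij}=\tau_{ij}^{-2}$. This network is 1-balanced and $\frac12\le\lambda_s\le4$ for $s=0,\dots,m-1$. Hence $\underline\Lambda=\overline\Lambda=\Theta(\sqrt{\log N})$.

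### 2.2. Time complexity

The first two results hold on every network.

**Theorem 1.** *Let Assumptions A–C hold, and run Algorithm 1 with $\Lambda\ge\max\{\overline\Lambda,\max_i\tilde\ell_i/q_i\}$. Then, for every integer $T\ge1$,*

$$\frac1T\sum_{k=0}^{T-1}\operatorname{res}(\hat x^k)^2\le\frac{44\,\Lambda\Delta}{T}.$$

**Theorem 2.** *Let $\tau$ satisfy Assumption C. There is $\ell^\star$, depending only on $(L,\tau)$, with the following property. Suppose that $\ell\ge\ell^\star$ and $\underline\Lambda\Delta/\epsilon\ge10^5\tau_{\max}$. Let all blocks have dimension $n\ge n_0\log(2Q)$, where $n_0$ depends only on $(L,\tau,\Delta/\epsilon)$. Then, for every protocol with budget $Q$ and duration*

$$T\le10^{-5}\,\underline\Lambda\,\Delta/\epsilon,$$

*there is a $C^\infty$ instance satisfying Assumption A, with $g_i=0$, $\mathcal X_i=\mathbb R^n$ and $x^0=0$, on which the protocol outputs an $\epsilon$-solution with probability at most $1/100$ when every message takes its full latency.*

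Let $T^\star$ be the infimum of the durations in which an $\epsilon$-solution can be found with probability at least $1/2$ on all instances satisfying Assumption A, using a budget polynomial in the dimension. The polynomial may depend arbitrarily on the other parameters.

**Corollary 3.** *Under Assumption C, if $\ell\ge\ell^\star$ and $\underline\Lambda\Delta/\epsilon\ge10^5\tau_{\max}$, then*

$$10^{-5}\,\underline\Lambda\,\Delta/\epsilon\ \le\ T^\star\ \le\ 89\,\overline\Lambda\,\Delta/\epsilon .$$

*The two sides differ by a factor $O(\sqrt m)$. On $\kappa$-balanced networks, with constants depending only on $\kappa$,*

$$T^\star=\Theta\Big(\big(\textstyle\sum_s\lambda_s^2\big)^{1/2}\,\Delta/\epsilon\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, run Algorithm 1 with linearized surrogates, $\Lambda=\overline\Lambda$, $q_i=\lceil\ell/\overline\Lambda\rceil$ and $T=\lceil88\overline\Lambda\Delta/\epsilon\rceil$. Output $\hat x^k$ for a shared uniformly random $k<T$, and apply Theorem 1 and Markov's inequality. The remaining claims follow from (2) and (3). ∎

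The next result shows that the gain from forecasting is not an artifact of the analysis. Let $\rho$ be the spectral radius of the matrix $(L_{ij}\tau_{ij})$. It is at least the average row sum, so $\rho\ge\frac12\sum_s\lambda_s$.

**Proposition 4.** *For all $L,\tau,\Delta,\epsilon$ there is a smooth, convex, unconstrained instance with scalar blocks, satisfying Assumption A for some $\ell$, with the following property. Consider any scheme with finitely many updates in each bounded time interval. Suppose that core $i$ reads values of $x_j$ that are at least $\tau_{ij}$ old, and moves $x_i$ to a point between its current value and a best response to the values read. Then no iterate up to time $\rho\Delta/(4\epsilon)-\tau_{\max}$ is an $\epsilon$-solution.*

This applies to block-partitioned AsyFLEXA with any stepsizes in $(0,1]$ and with the surrogate used in the experiments of [1], namely the exact restriction plus any proximal term. It also applies to linearized surrogates whose curvature is at least $\ell$.

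Finally, suppose that a method communicates only at global barriers, each costing $\tau_{\max}$. Theorem 2 with unit latencies shows that, under the conditions of that theorem, it needs $\Omega(\|L\|\Delta/\epsilon)$ barriers. Together with Corollary 3 and Proposition 4, this gives the three rates stated for the ring in Sec. 1.

## 3. PROOFS

### 3.1. Proof of Theorem 1

The error of a stale value can be large at all lags at once, as uniform motion shows. The error of a linear forecast cannot.

**Lemma 5.** *Let $(x^k)_{k\in\mathbb Z}$ be a sequence of vectors with finitely many nonzero increments. Then*

$$\sum_{s\ge0}4^{-s}\sum_k\big\|x^k-2x^{k-2^s}+x^{k-2^{s+1}}\big\|^2\le4\sum_k\|x^k-x^{k-1}\|^2 .$$

*Proof.* Put $a_s=4^{-s}\sum_k\|x^k-x^{k-2^s}\|^2$. Apply the parallelogram law to $x^k-x^{k-2^s}$ and $x^{k-2^s}-x^{k-2^{s+1}}$, and sum over $k$. This shows that the $s$-th term on the left equals $4(a_s-a_{s+1})$. The sum telescopes to at most $4a_0$. ∎

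For iteration $k$ of core $i$, let $\delta_\nu=\|w^{\nu+1}-w^\nu\|$ and $u_i^k=(q_i\sum_\nu\delta_\nu^2)^{1/2}$. Every inner iterate lies within $u_i^k$ of $x_i^k$, and $\min_\nu\delta_\nu\le u_i^k/q_i$. Put $S^2=\sum_{k<T}\|u^k\|^2$.

**Read errors.** Define vectors $e_s^k,E^k\in\mathbb R^N$ by

$$(e_s^k)_j=2^{-s}\big\|x_j^k-2x_j^{k-2^s}+x_j^{k-2^{s+1}}\big\|,\qquad E^k=\sum_sM_se_s^k+Lu^k .$$

Projections are nonexpansive and $x_j^k\in\mathcal X_j$. Hence, when $L_{ij}>0$, the forecast used by core $i$ satisfies $\|x_j^k-\tilde x_j\|\le D_{ij}(e^k_{s_{ij}})_j$. If each $y_j$ is an inner iterate of core $j$ in iteration $k$, then (A2) gives

$$\|\nabla_if(w,y_{-i})-\nabla_if(w,\tilde x_{-i})\|\le E_i^k\qquad\text{for all }w\in\mathcal X_i. \tag{4}$$

The map $(e_s)_s\mapsto\sum_sM_se_s$ is the adjoint of $v\mapsto(M_sv)_s$, so its norm is $\overline\Lambda$. In particular, $\|Lu\|=\|\sum_sM_s2^{-s}u\|\le2\overline\Lambda\|u\|$. Lemma 5, applied to each block sequence frozen after index $T$, gives $\sum_{k<T}\sum_s\|e_s^k\|^2\le4S^2$. Therefore

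$$\Big(\sum_{k<T}\|E^k\|^2\Big)^{1/2}\le4\Lambda S. \tag{5}$$

**Descent.** Let $\varphi(w)=f(w,\tilde x_{-i})+g_i(w)$. The subproblem in (S.2) is $9\Lambda q_i$-strongly convex, so step $\nu$ decreases $\tilde f_i+g_i$ by at least $9\Lambda q_i\delta_\nu^2$. Integrating (B2) along the step shows that the change in $\varphi$ differs from the change in $\tilde f_i+g_i$ by at most $\tilde\ell_i\delta_\nu^2/2$. Since $\tilde\ell_i\le\Lambda q_i$,

$$\varphi(x_i^{k+1})-\varphi(x_i^k)\le-\tfrac{17}2\Lambda(u_i^k)^2 .$$

Now pass from $x^k$ to $x^{k+1}$ one block at a time. By (4), changing block $i$ alters $F$ by at most $\varphi(x_i^{k+1})-\varphi(x_i^k)+u_i^kE_i^k$. Summing over $i$ and $k$, and using (5),

$$-\Delta\le F(x^T)-F(x^0)\le-\tfrac{17}2\Lambda S^2+4\Lambda S^2 .$$

Thus $\Lambda S^2\le2\Delta/9$.

**Stationarity.** Consider the optimality condition of the subproblem that produced $\hat x_i^k$. Together with (B2) and (4), it bounds the $i$-th distance in $\operatorname{res}(\hat x^k)$ by

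$$(9\Lambda q_i+\tilde\ell_i)\min_\nu\delta_\nu+E_i^k\le10\Lambda u_i^k+E_i^k .$$

By (5), $\sum_{k<T}\operatorname{res}(\hat x^k)^2\le(14\Lambda S)^2\le44\Lambda\Delta$. ∎

### 3.2. The hard function

The idea is as follows. Each core must switch on a chain of *receiver* coordinates, and can detect the next one only through a push from its neighbors. A neighbor pushes once it has raised a *transmitter* coordinate, and there are separate transmitters for each latency scale. Transmitters of different scales are orthogonal, so the cost of raising them together is a Euclidean norm. Their pushes act on the same receiver, so they add.

**Weights.** We have $\underline\Lambda=\max_{\|c\|=\|v\|=1}v^T(\sum_sc_sM_s)v$, and the maximum is attained at entrywise nonnegative $c$ and $v$. Set $W=\underline\Lambda^{-1}\sum_sc_sM_s$. Since $v$ maximizes the quadratic form of $W$,

$$Wv=v,\qquad\sum_{i,j}v_iW_{ij}v_j=1. \tag{6}$$

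Only cores with $v_i>0$ and scales with $c_s>0$ take part in the construction. There are at most $m$ such scales. Let $D$ be the largest of their values $2^s$, so that $D<2\tau_{\max}$. Put

$$A_{i,s}=v_ic_s2^s\le D,\qquad\eta=\min\Big\{\frac1{11\sqrt N},\ \frac14\min_{i,s}A_{i,s}\Big\}.$$

**Variables.** Let $K$ be a positive multiple of $D$. For each scale $s$, partition $\{1,\dots,K\}$ into consecutive intervals of length $2^s$. Denote by $I_s(p)$ the interval containing $p$. If $p>2^s$, denote by $I_s^-(p)$ the preceding interval.

Block $\xi_i\in\mathbb R^d$ consists of receivers $r_{i,1},\dots,r_{i,K}$ and one transmitter $z_{i,I}$ for each interval $I$ of each scale. We write $y_{i,p}=r_{i,p}/\eta$.

**Building blocks.** Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ supported in $[-\frac12,\frac12]$, with $|\beta'|\le4$ and with $\beta'=1$ on $[-\frac14,\frac14]$. Define

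$$\phi(y)=\sigma(2y-1),\qquad V(y)=5\int_0^y\sigma(8|u|-1)\,\sigma(2-u)\,du,\qquad H(a)=\int_0^a\sigma(u/\eta-1)\,du .$$

For $y\in\mathbb R^K$, define

$$\Omega_p(y)=\sum_{p'<p}\sigma(4-4y_{p'})^2,\qquad b_p(y)=\sigma\big(1-\Omega_p(y)\big)\,\beta(y_p).$$

The function $b_p$ is nondecreasing in each $y_{p'}$ with $p'<p$, and equals $\beta(y_p)$ when all of these are at least 1. On its support, $|y_p|\le\frac12$ and $y_{p'}\ge\frac34$ for $p'<p$. Hence $b_1,\dots,b_K$ have pairwise disjoint supports.

The Hessian of $\Omega_p$ is diagonal and bounded, and $\|\nabla\Omega_p\|\le16$ wherever $\Omega_p\le1$. Thus $\|\nabla b_p\|\le36$, and $\|\nabla^2b_p\|$ is bounded by an absolute constant.

The push on receiver $p$ of core $i$ is

$$P_{i,p}=\sum_{j:\,W_{ij}>0}W_{ij}v_j\ \sigma\Big(\frac{4z_{j,I_s^-(p)}}{A_{j,s}}-1\Big),\qquad s=s_{ij},$$

where the factor $\sigma(\cdot)$ is replaced by 1 if $p\le2^s$. By (6), $0\le P_{i,p}\le v_i$. The hard function is

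$$h(\xi)=\sum_i\Bigg[-\sum_p\Big(v_i^2\phi(y_{i,p})+\eta v_iV(y_{i,p})\Big)+\sum_s\sum_{|I|=2^s}H\Big(v_ic_s\sum_{p\in I}\phi(y_{i,p})-z_{i,I}\Big)-\eta\sum_pb_p(y_i)P_{i,p}\Bigg].$$

We call the three groups of terms *rewards*, *penalties* and *link terms*. There is one link term for each summand of each $P_{i,p}$.

**Lemma 6.** *The function $h$ is $C^\infty$ with bounded gradient. Moreover:*

*(a) $h(0)-\inf h\le2K$;*

*(b) $\|\nabla_i\nabla_jh\|\le288L_{ij}/\underline\Lambda$ for $i\ne j$;*

*(c) $\|\nabla^2h\|$ is bounded by a constant depending only on $(L,\tau)$.*

*Proof.* There are finitely many terms, each smooth with bounded gradient.

(a) We have $h(0)\le0$. Since $\phi\le1$, $V\le10$, $H\ge0$ and $\sum_pb_p\le1$, we also have $h\ge-K-11\eta\sqrt NK\ge-2K$.

(b) Only link terms contribute. They couple $r_i$ with $z_j$ and $z_i$ with $r_j$, so the norm of the mixed Hessian is the larger of the norms of these two parts. Near any point at most one $b_p(y_i)$ is nonzero. With $s=s_{ij}$, the first part therefore has norm at most $36\cdot8\,W_{ij}v_j/A_{j,s}=288L_{ij}/\underline\Lambda$. The second part is bounded in the same way.

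(c) The rewards have a diagonal Hessian. For fixed $i$ and $s$, the penalties act on disjoint sets of at most $D+1$ variables. Near any point, at most $N^2$ link terms are nonzero. The second derivatives of each individual term are bounded independently of $K$. ∎

The next lemma shows that the gradient stays large until some core reaches the end of its chain. The perturbation $\theta_i\xi_i$ will be needed in Sec. 3.3. Put $\theta^\star=1/(5D\sqrt{mN})$.

**Lemma 7.** *Let $0\le\theta_i\le\theta^\star$ and $\zeta_i=\nabla_ih(\xi)+\theta_i\xi_i$. If $y_{i,K}<1$ for all $i$, then $\|\zeta\|>\frac14$.*

*Proof.* Suppose that $\|\zeta\|\le\frac14$. Let $p_i$ be the first index with $y_{i,p_i}<1$.

*Step 1: transmitters follow receivers.* Let $\mu_{i,I}\in[0,1]$ be the value of $H'$ in the penalty indexed by $(i,I)$, where $|I|=2^s$. Link terms are nonincreasing in each transmitter, so $\partial h/\partial z_{i,I}\le-\mu_{i,I}$. If $\mu_{i,I}>0$, then $z_{i,I}\le A_{i,s}\le D$. Writing $\zeta_{i,I}$ for the component of $\zeta$ along $z_{i,I}$, we obtain in all cases

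$$\mu_{i,I}\le|\zeta_{i,I}|+\theta^\star D. \tag{7}$$

In particular $\mu_{i,I}<1$, so the argument of $H$ is less than $2\eta\le A_{i,s}/2$. Consequently, if $y_{i,p}\ge1$ for all $p\in I$, then $z_{i,I}>A_{i,s}/2$.

Apply this to a core $j$ with $p_j\ge p_i$ and to the interval $I_{s_{ij}}^-(p_i)$, when it exists. The corresponding factor $\sigma(\cdot)$ in $P_{i,p_i}$ equals 1. Hence

$$P_{i,p_i}\ge\sum_{j:\,p_j\ge p_i}W_{ij}v_j. \tag{8}$$

*Step 2: the push appears in the gradient.* Fix $i$, and write $p=p_i$ and $y=y_{i,p}$. The functions $b_{p'}$ do not depend on $y$ for $p'<p$, and are nondecreasing in $y$ for $p'>p$. Therefore

$$-\frac{\partial h}{\partial r_{i,p}}\ \ge\ \frac{v_i\phi'(y)}\eta\Big(v_i-\sum_sc_s\mu_{i,I_s(p)}\Big)+v_iV'(y)+\beta'(y)P_{i,p}.$$

The last two terms sum to at least $P_{i,p}$. Indeed, if $|y|\le\frac14$, then $\beta'(y)=1$ and $V'(y)\ge0$. Otherwise $V'(y)=5$, because $y<1$, and $5v_i-4P_{i,p}\ge P_{i,p}$.

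There are now two cases.

- If $\sum_sc_s\mu_{i,I_s(p)}\le v_i$, then $-\partial h/\partial r_{i,p}\ge P_{i,p}$. Since $r_{i,p}<\eta\le1$, this gives $\|\zeta_i\|\ge P_{i,p}-\theta^\star$.
- Otherwise, (7) and the Cauchy–Schwarz inequality with $\|c\|=1$ give $P_{i,p}\le v_i\le\|\zeta_i\|+\theta^\star D\sqrt m$.

In both cases,

$$\|\zeta_i\|\ge P_{i,p_i}-\theta^\star D\sqrt m. \tag{9}$$

*Step 3: summation.* Every pair of cores satisfies $p_j\ge p_i$ in at least one order, and $W$ is symmetric. By (6), (8) and (9),

$$\|\zeta\|\ge\sum_iv_i\|\zeta_i\|\ge\sum_{i,j:\,p_j\ge p_i}v_iW_{ij}v_j-\theta^\star D\sqrt{mN}\ge\frac12-\frac15>\frac14 .$$

This is a contradiction. ∎

We next describe what a core can learn. For core $i$ and time $t\ge0$, call

- the receiver $r_{j,p}$ *visible* if $p\le D+4(t+\tau_{ij})$;
- the transmitter $z_{j,I}$ *visible* if $\min I\le D+4(t-\tau_{ij})$.

Let $\mathcal V(i,t)$ be the set of visible coordinates, and call the others *hidden*. The plus sign in the first rule accounts for mixed derivatives, which can reveal a neighbor's receivers early. The sets $\mathcal V(i,t)$ grow with $t$, and the triangle inequality gives

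$$\mathcal V(j,t)\subseteq\mathcal V(i,t+\tau_{ij}). \tag{10}$$

Let $h_i$ be the sum of the terms of $h$ that contain a variable of block $i$.

**Lemma 8.** *Suppose that every coordinate of $\xi$ outside $\mathcal V(i,t)$ has absolute value less than $\eta/8$. Then setting these coordinates to zero does not change $h_i(\xi)$.*

*Proof.* Both $\phi$ and $V$ vanish on $[-\frac18,\frac18]$. This settles the rewards, and the penalties whose transmitter is visible. If $z_{i,I}$ is hidden, so is every $r_{i,p}$ with $p\in I$. The argument of $H$ is then less than $\eta$, and the penalty vanishes at both points.

A link term of $h_i$ without a transmitter involves only receivers $r_{i,p}$ with $p\le D$, which are visible. A link term with a hidden transmitter vanishes at both points, because $\eta/8\le A_{j,s}/4$ for all $j,s$.

It remains to consider a link term between $i$ and $j$ whose transmitter is visible. Let $p$ be its index, $s=s_{ij}$ and $I=I_s^-(p)$. Then $p-\min I<2^{s+1}<4\tau_{ij}$.

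- If the transmitter is $z_{j,I}$, then $p\le D+4t$, so $r_{i,1},\dots,r_{i,p}$ are visible.
- If the transmitter is $z_{i,I}$, then $p\le D+4(t+\tau_{ij})$, so $r_{j,1},\dots,r_{j,p}$ are visible.

In either case the term contains no hidden coordinate. ∎

### 3.3. Proof of Theorem 2

Let $K$ be the largest multiple of $D$ not exceeding $K_0=10^{-4}\underline\Lambda\Delta/\epsilon$. By hypothesis $K_0>5D$ and $T\le K_0/10$. Hence

$$D+4T<K. \tag{11}$$

**Embedding.** Let $C_h=\sup\|\nabla h\|$ and $R=(C_h+1)/\theta^\star$. For $x\in\mathbb R^n$ define

$$\varrho(x)=\frac x{\|x\|}\int_0^{\|x\|}\sigma(3-u/R)\,du,\qquad B(x)=(C_h+1)\int_0^{\|x\|}\sigma(u/R-1)\,du,$$

with $\varrho(0)=0$. The map $\varrho$ is smooth and 1-Lipschitz, has norm at most $3R$, and is the identity on $\{\|x\|\le2R\}$. Its second derivative is $O(1/R)$.

Draw independent, uniformly distributed matrices $U_i\in\mathbb R^{n\times d}$ with orthonormal columns. Set

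$$\bar f(x)=h(\xi)+\sum_iB(x_i),\qquad\xi_i=U_i^T\varrho(x_i).$$

Parts (a) and (b) of Lemma 6 remain valid for $\bar f$. So does part (c), since the additional Hessian terms are $O((C_h+1)/R)=O(1)$. We claim that

$$y_{i,K}<1\ \text{ for all }i\quad\Longrightarrow\quad\|\nabla\bar f(x)\|>\tfrac14. \tag{12}$$

If $\|x_i\|\ge2R$ for some $i$, then $\|\nabla_i\bar f(x)\|\ge(C_h+1)-C_h=1$. Otherwise $U_i^T\nabla_i\bar f(x)=\nabla_ih(\xi)+\theta_i\xi_i$ with $0\le\theta_i\le(C_h+1)/R=\theta^\star$, and Lemma 7 applies. This proves (12).

**Scaling.** The instance is

$$f(x)=\frac{\underline\Lambda\alpha^2}{288}\,\bar f(x/\alpha),\qquad\alpha=\frac{1152\sqrt\epsilon}{\underline\Lambda}.$$

It satisfies (A2) with the matrix $L$ and a diagonal constant $\ell^\star$ depending only on $(L,\tau)$. Its initial gap is at most $9216K\epsilon/\underline\Lambda\le\Delta$. Moreover, $\|\nabla\bar f(x/\alpha)\|>\frac14$ if and only if $\|\nabla f(x)\|^2>\epsilon$.

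The scaling is public, so we may regard the protocol as running on $\bar f$. It suffices to show that its output satisfies the premise of (12) with probability at least $99/100$.

**Information flow.** Identify the coordinates of $\xi$ with the columns of the matrices $U_j$. Consider an auxiliary run in which a query by core $i$ at time $t$ is answered from the function $h_i(\xi)+B(x_i)$, with all columns outside $\mathcal V(i,t)$ replaced by zero.

The actions of core $i$ up to time $t$ depend only on the seed and on answers given to cores $j$ at times at most $t-\tau_{ij}$. By (10), in the auxiliary run they are functions of the seed and of the columns in $\mathcal V(i,t)$.

Fix a core $i$ and a column $u$ of some $U_j$. In the auxiliary run, core $i$ queries or outputs at most $Q$ points while $u$ is hidden from it. (An output is padded with zero blocks.) These points are determined by the seed and the columns other than $u$.

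Conditionally on these data, $u$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Since $\|\varrho(x_j)\|\le3R$, the standard bound on spherical caps gives, for each such point $x$,

$$\mathbb P\big(|u^T\varrho(x_j)|\ge\eta/8\big)\le2\exp\Big(-\frac{(n-d)\eta^2}{1152R^2}\Big).$$

Take a union bound over at most $N^2dQ$ such events. For $n\ge n_0\log(2Q)$ with a suitable $n_0$, none of them occurs with probability at least $99/100$.

Suppose that none occurs. The hypothesis of Lemma 8 then holds in a neighborhood of every query. The auxiliary answers therefore agree with the true ones, to all orders of differentiation. By induction over the actions, the two runs coincide.

By (11), $r_{i,K}$ is hidden from core $i$ at time $T$. The output thus has $|y_{i,K}|<\frac18$ for all $i$, and by (12) it is not an $\epsilon$-solution. The success probability, averaged over the $U_i$, is at most $1/100$. Hence it is at most $1/100$ for some fixed choice of the $U_i$. ∎

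### 3.4. Proof of Proposition 4

Let $v\ge0$ be a unit vector with $\sum_jL_{ij}\tau_{ij}v_j=\rho v_i$ for all $i$. The objective will not depend on the blocks with $v_i=0$. For the others, write $\xi_i=x_i/v_i$.

Put $b=\sqrt{2\epsilon}$. Choose a smooth concave function $\psi\le\Delta/b$ with bounded second derivative and with $\psi(\xi)=\xi$ for $\xi\le\Delta/(2b)$. Take $x^0=0$ and

$$f(x)=\frac12\sum_{i<j}L_{ij}v_iv_j(\xi_i-\xi_j)^2-b\sum_iv_i^2\psi(\xi_i).$$

This function satisfies Assumption A, is strongly convex in each participating block, and has

$$\nabla_if(x)=\sum_jL_{ij}v_j(\xi_i-\xi_j)-bv_i\psi'(\xi_i).$$

Let $a(t)=b(t+\tau_{\max})/\rho$. We show by induction over the updates that $\xi_i\le a(t)$ up to time $t$, for all $i$. The initial values satisfy this bound for all $t\ge-\tau_{\max}$.

An update of block $i$ at time $t$ reads values $\xi_j\le a(t-\tau_{ij})=a(t)-b\tau_{ij}/\rho$. Since $\psi'\le1$, the partial derivative at $\xi_i=a(t)$, given these values, is at least

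$$\frac b\rho\sum_jL_{ij}\tau_{ij}v_j-bv_i=0 .$$

The best response is therefore at most $a(t)$, and so is the new value of $\xi_i$.

For $t\le\rho\Delta/(4\epsilon)-\tau_{\max}$ we have $a(t)\le\Delta/(2b)$, so $\psi'(\xi_i)=1$ for all $i$. By the symmetry of $L$, $v^T\nabla f(x)=-b$. Hence $\|\nabla f(x)\|^2\ge2\epsilon$. ∎

## 4. CONCLUSIONS

On balanced networks, and for protocols that access the objective through derivatives, we determined the time complexity of block-partitioned nonconvex optimization up to constants. The costs of different latency scales add in quadrature. Strongly convex subproblems suffice to attain this rate, provided that cores exchange forecasts. Stale reads can lose a factor of order $\sqrt m$, which is unbounded but grows slowly with the spread of the latencies.

Two restrictions remain. On unbalanced networks, our bounds leave a gap of up to $O(\sqrt m)$. The lower bound also relies on large within-block curvature and pointwise oracle access, and we do not know whether the same law holds with small curvature or with global block minimization.

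## 5. REFERENCES

[1] L. Cannelli, F. Facchinei, V. Kungurtsev, and G. Scutari, "Asynchronous parallel nonconvex large-scale optimization," in *Proc. IEEE ICASSP*, 2017.

[2] L. Cannelli, F. Facchinei, V. Kungurtsev, and G. Scutari, "Asynchronous parallel algorithms for nonconvex optimization," *Mathematical Programming*, vol. 184, 2020.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[4] Y. Zhou, Y. Liang, Y. Yu, W. Dai, and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," *Journal of Machine Learning Research*, vol. 19, 2018.

[5] M. Ubl and M. T. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307, 2022.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

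[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Advances in Neural Information Processing Systems*, 2015.

[8] Z. Chen, L. Luo, and Z. Zhang, "Communication lower bounds for distributed convex optimization: Partition data on features," arXiv:1612.00599, 2016.

[9] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Transactions on Signal Processing*, vol. 67, 2019.

[10] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *Advances in Neural Information Processing Systems*, 2024.

[11] Y. K. Cheung, R. Cole, and Y. Tao, "Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism," arXiv:1811.05087, 2018.

[12] S. Zheng et al., "Asynchronous stochastic gradient descent with delay compensation," in *Proc. ICML*, 2017.

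[13] A. Kosson, V. Chiley, A. Venigalla, J. Hestness, and U. Köster, "Pipelined backpropagation at scale: Training large models without batches," in *Proc. MLSys*, 2021.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Advances in Neural Information Processing Systems*, 2018.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.
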